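# On the convergence of the block Jacobi method for high-order discontinuous Galerkin discretizations on hexagonal meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pazner and Persson found that the block Jacobi method for implicit upwind discontinuous Galerkin discretizations converges faster on hexagons than on squares or triangles, with an unexplained exception at degree $p=3$. We ask whether this advantage survives at high order, and show that it does not. The setting is their von Neumann analysis: constant velocity, backward Euler with time step $k$, polynomials of total degree $p$, and the worst flow direction in the sector they consider. On squares and triangles, the iteration count has the same large-step asymptotics for all degrees, uniformly in $p$. On hexagons, the normalized count climbs a staircase as $p$ passes $\log k/(2\log\log k)$, and the heights of the steps are given by discrete prolate spheroidal eigenvalues. Beyond the staircase, hexagons asymptotically need at least $3^{1/4}$ times as many iterations as squares, and exactly this factor if $p=o(k)$. We also prove that cubic hexagons are slower than cubic squares on an explicit range of time steps. Finally, for large steps and high enough degree, the square grid has a better worst-case rate than any other given lattice tiling by a convex polygon of the same area.

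## 1. Introduction

The discontinuous Galerkin (DG) method [9] allows both the shape of the elements and the polynomial degree to be chosen freely. With implicit time integration, both choices affect the convergence of the iterative solver. Pazner and Persson [7] studied the effect of shape, comparing the block Jacobi method on four regular meshes with elements of equal area. They obtained the eigenvalues in closed form for $p=0$ and numerically for $p=1,2,3$. Hexagons were fastest for $p\le2$, but fell behind squares for $p=3$. The cause was not identified.

Fourier analysis of block Jacobi iterations is also used in neutron transport [11]. On quadrilaterals, the experiments in [8] show Jacobi-preconditioned iteration counts that vary little with the degree. The existing theory that is explicit in $p$ concerns stability and discretization error (see [3] and its references). We know of no earlier result that determines how the Jacobi convergence rate on these meshes depends on $p$.

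In this work we show that the exception at $p=3$ is the beginning of a reversal. One Jacobi iteration moves information through one element, so the rate is governed by the number of elements that a streamline crosses per unit length. When the flow is normal to an edge of a hexagonal mesh, one third of the streamlines cross twice as many elements as the others. A low-order method averages over the two kinds of streamlines, whereas a high-order method supports modes concentrated on the slow kind. For large time steps, we determine the transition between these behaviors.

Several of our tools are standard. Weighted test functions and testing with the streamline derivative go back to [5]. The classification of triangles by their inflow edges is used in [10], and the test function of Section 3.1 is familiar from DG time stepping [13, Ch. 12]. We also use the inertia of Hermitian pencils [4] and the Borel transform [1, 2]. The main difficulties are to make the upper bounds independent of $p$, and to obtain true eigenvalues from approximate ones for a non-normal matrix of growing size.

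Section 2 fixes the notation. Section 3 states and proves the main results. Section 4 treats finite time steps, including the case $p=3$, and Section 5 summarizes the findings and their limits.

## 2. Numerical methods

### 2.1. The discontinuous Galerkin formulation

We consider $u_t+\partial_\beta u=0$, where $\partial_\beta=\beta\cdot\nabla$ and $\beta$ is constant. Unless stated otherwise $|\beta|=1$, and $(x,s)$ are Cartesian coordinates with $\partial_\beta=\partial_x$. We write $\sigma=1/k$ and $\bar p=p+1$.

The mesh consists of convex polygons and is periodic under a lattice $\mathcal L$. For a character $\chi$ of $\mathcal L$ (a wavenumber), $V_\chi$ is the space of complex piecewise polynomials of total degree at most $p$ with $u(z+d)=\chi(d)u(z)$ for $d\in\mathcal L$. Global integrals are taken over one period.

Edge integrals use the measure $|\beta\cdot n|\,dS$, which equals $ds$ when $|\beta|=1$. The subscripts "in" and "out" refer to the inflow and outflow boundaries of an element. On the union $\Gamma$ of the edges not parallel to $\beta$, a function has upstream and downstream traces $u^{\rm up}$ and $u^{\rm dn}$. We set
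$$[u]=u^{\rm dn}-u^{\rm up},\qquad |u|_\Gamma^2=\tfrac12\big(\|u^{\rm up}\|^2+\|u^{\rm dn}\|^2\big).$$
Constants $c,C>0$ are independent of $p$ and $k$. We use the inverse trace inequality $\|v\|_{L^2(\partial K)}\le C\bar p\|v\|_K$ for $v\in P^p$, which follows from the case of a triangle [14].

### 2.2. Block Jacobi method

For the backward Euler system, one Jacobi iteration acts on the error as follows. Let $g$ be the upstream trace of the old error. The new error $u\in P^p(K)$ solves
$$(\sigma u+\partial_\beta u,v)_K+\langle j,v\rangle_{\rm in}=0\quad\text{for all }v\in P^p(K),\qquad j=u-g. \tag{1}$$
This problem makes sense for any $g\in L^2$. Write $J=\|j\|_{\rm in}$ and $U=\|u\|_K$. Taking $v=u$ gives
$$\|g\|_{\rm in}^2=\|u\|_{\rm out}^2+J^2+2\sigma U^2. \tag{2}$$

The map $T:g\mapsto u^{\rm up}$ is therefore a contraction. It has the same nonzero eigenvalues as the Jacobi matrix, since the two are products of the same factors in opposite orders. Equivalently, $1/\mu$ is an eigenvalue exactly when the form
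$$\mathcal A_\mu(u,v)=(\sigma u+\partial_\beta u,v)+\langle u^{\rm dn}-\mu u^{\rm up},v^{\rm dn}\rangle$$
is singular on $V_\chi$. For real $\mu$, integration by parts gives
$$\operatorname{Re}\mathcal A_\mu(u,u)=\sigma\|u\|^2+\tfrac\mu2\|[u]\|^2-(\mu-1)|u|_\Gamma^2. \tag{3}$$

Let $\rho(\beta)$ be the spectral radius, maximized over $\chi$. We measure the cost by
$$N(\beta)=1/|\log\rho(\beta)|,$$
the asymptotic number of iterations needed to reduce the error by a factor $e$.

## 3. Jacobi analysis

As in [7], we compare equilateral triangles ($E$) of side $h$ with squares ($S$), regular hexagons ($H$) and isosceles right triangles ($R$) of the same area. Each mesh has horizontal edges, and the hypotenuses of $R$ are parallel to $(1,1)$. The hexagons have side $h/\sqrt6$.

Let $N_*$ be the supremum of $N(\cos\theta,\sin\theta)$ on mesh $*$ over $0\le\theta\le\pi/4$, the range used in [7]. Up to symmetry this includes every direction for $H$, $S$ and $E$, but not for $R$.

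Let $\ell(\beta)$ be the area of an element divided by its width across the flow. For $S$, $R$ and $E$, its minimum in this range is attained at $\theta=\pi/4$, $0$ and $\pi/6$, respectively. The minimum equals $h/\gamma_*$, where
$$\gamma_S=\gamma_R=2\sqrt2\cdot3^{-1/4},\qquad\gamma_E=4/\sqrt3.$$

**Theorem 1.** *For every $p\ge0$ and $k\ge h$,*
$$N_S\le\gamma_Sk/h+7,\qquad N_R\le\gamma_Rk/h+2,\qquad N_E\le\gamma_Ek/h+2.$$
*On each of these three meshes, $hN_*/k\to\gamma_*$ as $k/h\to\infty$, uniformly in $p$.*

To describe the hexagons, define
$$\Lambda_M=\max_{\sum|b_\nu|^2=1}\int_{-1/6}^{1/6}\Big|\sum_{\nu=1}^Mb_\nu e^{2\pi i\nu t}\Big|^2dt.$$
This is the largest eigenvalue of Slepian's $M\times M$ prolate matrix with half-bandwidth $1/6$ [12]. We have $\Lambda_1=\frac13$ and $\Lambda_2=\frac13+\frac{\sqrt3}{2\pi}>\frac35$. The sequence is nondecreasing, and taking equal coefficients shows that $\Lambda_M\to1$.

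**Theorem 2.** *Let $k/h\to\infty$, and let $p$ vary with $k$ so that*
$$\frac{12\,p}{\pi e}\Big(\frac hk\Big)^{1/(2p)}\longrightarrow\tau\in[0,\infty],$$
*where the left side is read as $0$ if $p=0$.*

*(a) If $M-1<\tau<M$ for an integer $M\ge1$, or if $\tau=0$ and $M=1$, then*
$$hN_H/k\longrightarrow\sqrt2\,(1+\Lambda_M).$$

*(b) If $\tau=\infty$, then $\liminf hN_H/k\ge2\sqrt2$. If also $p=o(k/h)$, then $hN_H/k\to2\sqrt2$.*

If $p\sim c\log(k/h)/\log\log(k/h)$, then $\tau=0$ for $c<\frac12$ and $\tau=\infty$ for $c>\frac12$. Thus a very slowly growing degree is enough to reverse the ranking. The limits are listed in Table 1.

| Mesh and regime | Limit of $hN_*/k$ | Ratio to squares |
|---|---|---|
| Hexagons, $0\le\tau<1$ | 1.886 | 0.877 |
| Squares and right triangles, any $p$ | 2.149 | 1 |
| Hexagons, $1<\tau<2$ | 2.275 | 1.059 |
| Equilateral triangles, any $p$ | 2.309 | 1.075 |
| Hexagons, $2<\tau<3$ | 2.543 | 1.183 |
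| Hexagons, $\tau=\infty$ and $p=o(k/h)$ | 2.828 | 1.316 |

*Table 1. Normalized iteration counts as $k/h\to\infty$, from fastest to slowest.*

We first prove upper bounds, then give two ways of producing eigenvalues, and finally treat the staircase. We repeatedly use $1/\log(1+y)\le1/y+1/2$ for $y>0$.

### 3.1. Triangles

In one of the three families of mesh lines, each edge has the same projection on the $s$-axis as the triangles it bounds. Fix such a family and call its edges *bases*. Measured along $\beta$, consecutive base lines are $2\ell$ apart, where $\ell=\ell(\beta)$. The base of a triangle is either its whole inflow boundary or its whole outflow boundary.

In the first case, let $\varphi\ge0$ be the distance from the base along $\beta$. The function $v=\varphi\,\partial_xu$ belongs to $P^p$ and vanishes on the inflow boundary. Thus (1) gives
$$\sigma\int_K\varphi\,u\,\partial_x\bar u=-\int_K\varphi|\partial_xu|^2\le0.$$
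It follows that $\int_{\rm out}\varphi|u|^2=\int_K\partial_x(\varphi|u|^2)\le U^2$. By (2),
$$\int_{\rm out}(1+2\sigma\varphi)|u|^2\le\|g\|_{\rm in}^2. \tag{4}$$

The operator $T$ consists of a map $T_1$ from the bases to the other edges, and a map $T_2$ in the opposite direction. We regard both as operators on $L^2$. By (4), $\|(1+2\sigma\varphi)^{1/2}T_1\|\le1$.

Integration by parts in (1) shows that the adjoint of a local inflow-to-outflow map is the corresponding map for $-\beta$. So (4) also gives $\|T_2(1+2\sigma\varphi')^{1/2}\|\le1$, where $\varphi'=2\ell-\varphi$ is the distance to the next base line. Since $(1+2\sigma\varphi)(1+2\sigma\varphi')\ge1+4\sigma\ell$,
$$\rho^2\le\sup_\chi\|T_2T_1\|\le(1+4\sigma\ell)^{-1/2}.$$
Hence $N(\beta)\le k/\ell(\beta)+2$, which proves the upper bounds for $R$ and $E$.

### 3.2. Squares

Let $\Pi$ be the $L^2(K)$ projection onto $P^p$. The following lemma does not require $|\beta|=1$.

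**Lemma 3.** *Suppose that each element carries an affine function $\varphi$ with $\partial_\beta\varphi=1$ and $|\varphi|\le2$, and that $\varphi^{\rm dn}\le0$ and $\varphi^{\rm up}-\varphi^{\rm dn}\ge\ell>0$ on $\Gamma$. Suppose also that, for some $\kappa\ge2$, every solution of (1) satisfies*
$$\|w\|_{\rm in}\le J+\kappa U,\qquad w=\varphi u-\Pi(\varphi u).$$
*Then $N(\beta)\le1+(k+2\kappa^2+4)/\ell$.*

*Proof.* Put $a=(k/2+\kappa^2+2)^{-1}<1/6$ and $\omega=1+a\varphi$. Test (1) with $\omega u-aw\in P^p$. Using $w\perp P^p$ and $2\operatorname{Re}(j\bar u)=|u|^2+|j|^2-|g|^2$, we obtain
$$\int_{\rm in}\omega|g|^2-\int_{\rm out}\omega|u|^2=\int_{\rm in}\omega|j|^2+\int_K(2\sigma\omega-a)|u|^2-2a\operatorname{Re}\langle j,w\rangle_{\rm in}.$$
The right side is at least
$$(1-4a)J^2-2a\kappa JU+\big(2\sigma(1-2a)-a\big)U^2.$$
This quadratic form is nonnegative if $2\sigma(1-6a)\ge a\big(1+(\kappa^2-4)a\big)$. That inequality holds because $a=2\sigma\big(1-(\kappa^2+2)a\big)$.

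If $Tg=\lambda g$, summing over the elements gives $|\lambda|^2\int_\Gamma\omega^{\rm up}|g|^2\le\int_\Gamma\omega^{\rm dn}|g|^2$. Since $\omega^{\rm up}\ge(1+a\ell)\,\omega^{\rm dn}$, we conclude that $\rho^{-2}\ge1+a\ell$. ∎

For squares, reflect and rescale so that $K=[-1,1]^2$ with coordinates $(z_1,z_2)$, and so that $\beta_1,\beta_2\ge0$ and $\beta_1+\beta_2=1$. The time step becomes $2k/\ell(\beta)$, so the new $\sigma$ is at most $1/2$. Take $\varphi=z_1+z_2$, for which $\ell=2$ in Lemma 3. We show that $\kappa=2$ is admissible for every $p$.

Let $L_n$ be the Legendre polynomial scaled to have leading coefficient $2^n$, and let $\nu_n=\|L_n\|^2$. Then $\nu_0=2$ and $\nu_n/\nu_{n-1}=4n^2/(4n^2-1)$, so Wallis's product gives $2\le\nu_n<\pi$. Also $L_n(\pm1)^2=(n+\frac12)\nu_n$.

Write $u=\sum_{m=0}^pc_mL_{p-m}(z_1)L_m(z_2)$ modulo $P^{p-1}$, with $c_{-1}=c_{p+1}=0$. For $0\le m\le p+1$ and $n=p+1-m$, put
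$$b_m=c_{m-1}+c_m,\qquad W_m=\beta_1n+\beta_2m,\qquad G_m=\beta_1nc_{m-1}+\beta_2mc_m.$$
Note that $G_0=G_{p+1}=0$. Comparing leading terms gives
$$w=\tfrac12\sum_{m=0}^{p+1}b_mL_n(z_1)L_m(z_2),\qquad \partial_\beta u\equiv2\sum_{m=1}^pG_mL_{n-1}(z_1)L_{m-1}(z_2)\pmod{P^{p-2}}.$$

Now sum the identity
$$2\operatorname{Re}(G_m\bar b_m)=W_m|b_m|^2+(\beta_1n-\beta_2m)\big(|c_{m-1}|^2-|c_m|^2\big)$$
over $m$. The last term sums to $-\sum|c_m|^2$. Therefore
$$Z^2:=\sum W_m|b_m|^2=\sum|c_m|^2+\operatorname{Re}(\partial_\beta u,y)_K,\qquad y=\sum_{m=1}^p\frac{b_mL_{n-1}(z_1)L_{m-1}(z_2)}{\nu_{n-1}\nu_{m-1}}.$$
By orthogonality,
$$\sum|c_m|^2\le U^2/4,\qquad\sum|b_m|^2\le U^2,\qquad\|y\|_K\le U/2,\qquad\|y\|_{\rm in}\le Z/2.$$
Testing (1) with $y$ gives $Z^2\le U^2/2+JZ/2$, and hence $Z^2\le U^2+J^2/4$. Finally,
$$\|w\|_{\rm in}^2=\tfrac14\sum(W_m+\tfrac12)\nu_n\nu_m|b_m|^2\le\tfrac{\pi^2}4\big(Z^2+\tfrac12U^2\big)\le J^2+4U^2.$$
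In the original units, Lemma 3 now gives $N(\beta)\le k/\ell(\beta)+7$. This proves the upper bound for $S$.

The lemma also gives a first bound for hexagons. Take a hexagon of side $1$ centered at the origin. Let $n_0$ be the edge normal closest to $\beta$, and put $\varphi=(n_0\cdot z)/(n_0\cdot\beta)$. Then $|\varphi|\le1$, and the geometric hypotheses hold with $\ell=\sqrt3/2$.

Since $z\cdot\nabla w-(p+1)w\in P^p$ is orthogonal to $w$,
$$\tfrac{\sqrt3}2\int_{\partial K}|w|^2dS=\int_K\nabla\cdot(z|w|^2)=2(p+2)\|w\|_K^2\le2(p+2)U^2.$$
So $\kappa^2=3(p+2)$ is admissible. For all $p$ and $k$, we obtain
$$N_H\le2\sqrt2\,k/h+7p+20. \tag{5}$$

### 3.3. Eigenvalues from periodic streamlines

Suppose that $\beta$ has the direction of a primitive vector $d\in\mathcal L$. If a streamline avoids the vertices and crosses $n$ elements per period, we call $|d|/n$ its *mean chord*.

**Theorem 4.** *Fix a periodic mesh of convex polygons, such a streamline with mean chord $\ell$, and $k_0>0$. There are $c,C>0$ such that*
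$$\rho(\beta)\ge e^{-\ell/k}-Ce^{-cp}\qquad\text{for all }p\ge0,\ k\ge k_0.$$

*Proof.* We construct approximate eigenvectors that span a fixed fraction of the trace space, and then estimate a determinant. We may assume that $p$ is large.

Let the streamline be $s=0$, and let $K_i$, $i\in\mathbb Z$, be the elements it crosses, in order. Choose $s_0>0$ so that the strip $|s|\le s_0$ contains no vertex and is disjoint from its other lattice translates. Choose $b>s_0$ so that $|s|\le b$ on every $K_i$.

Put $\nu=\lfloor p/4\rfloor$ and $m=\lfloor\varepsilon p\rfloor$, where $0<\varepsilon\le1/4$. Consider the $m$-dimensional space of polynomials
$$F(s)=G(s)(1-s^2/b^2)^\nu,\qquad\deg G<m.$$
Normalize $F$ in $L^2(-s_0/2,s_0/2)$. A Legendre expansion gives $\max_{|s|\le b}|G|\le C^m\|G\|_{L^2(-s_0/2,s_0/2)}$. Hence $|F|\le C^p$ on $[-b,b]$. If $\varepsilon$ is fixed small enough, then for $s_0\le|s|\le b$,
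$$|F(s)|\le C^m\Big(\frac{1-s_0^2/b^2}{1-s_0^2/(4b^2)}\Big)^\nu\le Ce^{-cp}. \tag{6}$$

Let $Y$ be the Taylor polynomial of $e^{-\sigma x}$ of degree $\nu$. The function equal to $F(s)Y(x-i\ell)$ on $K_i$, and to zero elsewhere, is $d$-periodic. Summing its translates over $\mathcal L/\mathbb Zd$ gives $u\in V_1$.

Put $g=u^{\rm dn}$ and $\lambda_0=e^{-\sigma\ell}$. The quantity $x-i\ell$ is bounded on $K_i$, uniformly in $i$. Taylor's theorem and (6) therefore give
$$\|g\|\ge\tfrac12,\qquad\|u^{\rm up}-\lambda_0g\|\le Ce^{-cp},\qquad\|\sigma u+\partial_xu\|\le\sigma C^p/\nu!.$$
Let $\tilde u$ solve (1) with data $g$. Testing the equation for $u-\tilde u$ with $u-\tilde u$ gives
$$\|(u-\tilde u)^{\rm up}\|^2\le\|\sigma u+\partial_xu\|^2/(2\sigma).$$
Thus $\|(T-\lambda_0)g\|\le Ce^{-cp}\|g\|$ on a space of dimension $m$.

The operator $T$ acts on the edgewise polynomials of degree at most $p$, a space of dimension $D\le Cp$. At least $m$ singular values of $T-\lambda_0$ are at most $Ce^{-cp}$, and the others are at most $2$. Hence
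$$|\det(T-\lambda_0)|\le(Ce^{-cp})^m\,2^{D-m}.$$
Since $m/D$ is bounded below, some eigenvalue of $T$ is exponentially close to $\lambda_0$. ∎

### 3.4. Eigenvalues from reflection symmetry

For small degrees we need a different argument. Suppose that the mesh, $\mathcal L$ and $\chi$ are invariant under $x\mapsto-x$, and write $\check v(x,s)=v(-x,s)$. Integration by parts gives $\mathcal A_\mu(\check u,\check v)=\overline{\mathcal A_\mu(v,u)}$ for real $\mu$. Therefore
$$\mathcal H_\mu(u,v)=\mathcal A_\mu(u,\check v)$$
is Hermitian.

By (3), $\mathcal H_1$ is positive definite on the functions even in $x$, and negative definite on the space $V^{\rm odd}$ of functions odd in $x$. The inertia can change only where the form is singular. Consequently, for $\mu>1$,
$$\mathcal H_\mu\text{ negative definite on a space of dimension }\dim V^{\rm odd}+1\quad\Longrightarrow\quad\rho\ge1/\mu. \tag{7}$$

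**Lemma 5.** *Fix such a mesh and direction, and consider a sequence of degrees, steps and invariant characters with $\bar p^2\sigma\to0$. Suppose that there are even functions $\psi\in V_\chi$ with*
$$\partial_x\psi=0,\qquad|\psi|_\Gamma=1,\qquad\|\psi\|^2\to\ell>0,\qquad\bar p^2\|[\psi]\|^2=o(\sigma).$$
*Then $\liminf N(\beta)/k\ge1/\ell$.*

*Proof.* Fix $\varepsilon>0$ and put $\mu=1+(\ell+\varepsilon)\sigma$. By (3), eventually $\mathcal H_\mu(\psi,\psi)\le-\varepsilon\sigma/2$.

Let $t=c_0/\bar p^2$, where $c_0$ is a small constant. For odd $f$, define
$$v=-t\,\partial_xf,\qquad\mathcal E^2=\|[f]\|^2+t\|\partial_xf\|^2.$$
The function $v$ is even. The value $2|f(x,s)|$ is at most the variation of $f(\cdot,s)$ between $-x$ and $x$. Squaring and integrating gives $\|f\|+|f|_\Gamma\le Ct^{-1/2}\mathcal E$. The inverse trace inequality gives $\|v\|+|v|_\Gamma\le C\sqrt{c_0}\,\mathcal E$.

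Using (3) and $(f,v)=0$, we find
$$\begin{aligned}
\mathcal H_\mu(f,f)&\le-\tfrac12\|[f]\|^2+C\sigma t^{-1}\mathcal E^2,\\
\mathcal H_\mu(v,v)&\le Cc_0\,\mathcal E^2,\\
2\operatorname{Re}\mathcal H_\mu(f,v)&\le-2t\|\partial_xf\|^2+C\sqrt{c_0}\,(1+\sigma t^{-1/2})\,\mathcal E^2.
\end{aligned}$$
Fix $c_0$ small. Since $\sigma/t\to0$, eventually $\mathcal H_\mu(f+v,f+v)\le-\mathcal E^2/4$ for all odd $f$. Moreover,
$$|\mathcal H_\mu(\psi,f+v)|\le C(\sigma+\|[\psi]\|)\,\bar p\,\mathcal E=o(\sqrt\sigma)\,\mathcal E.$$
Thus $\mathcal H_\mu$ is negative definite on the span of $\psi$ and all the functions $f+v$. This span has dimension $\dim V^{\rm odd}+1$. Apply (7) and let $\varepsilon\to0$. ∎

*Completion of the proof of Theorem 1.* Set $h=1$ and take the direction that minimizes $\ell(\beta)$. It suffices to consider sequences with $p>k^{1/3}$ and sequences with $p\le k^{1/3}$.

In the first case use Theorem 4, since every streamline avoiding the vertices has mean chord $1/\gamma_*$. In the second case use Lemma 5 with constant $\psi$, for which $\|\psi\|^2=1/\gamma_*$. The meshes $S$ and $E$ have the required reflection symmetry. The mesh $R$ acquires it after the shear $x\mapsto x-s/2$, which leaves (1) unchanged. ∎

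### 3.5. A difference equation for polynomials

A slowly decaying mode is nearly a function of $s$ alone on each element, and it nearly matches its neighbors. This leads to the operator
$$\Delta q(s)=q(s)-\zeta q(s-\delta),\qquad|\zeta|=1,\quad\delta>0,$$
with symbol $\Theta(t)=1-\zeta e^{-\delta t}$. The zeros of $\Theta$ are simple, imaginary, and spaced by $2\pi/\delta$. Fix $X>0$ such that $\Theta\ne0$ on $|t|=X$, and let $i\xi_1,\dots,i\xi_M$ be the zeros inside this circle.

**Lemma 6.** *Let $I$ be an interval of length $2r$.*

*(a) For each polynomial $q$ of degree at most $p$, there are coefficients $b_\nu$ such that, on any fixed bounded interval,*
$$\Big|q(s)-\sum b_\nu e^{i\xi_\nu s}\Big|\le C\bar p\,\max\Big\{1,\ p!\Big(\frac2{rX}\Big)^p\Big\}\,\|\Delta q\|_{L^2(I)}.$$
*The constant is uniform under small changes of $\zeta$, $\delta$ and $I$.*

*(b) Suppose that $M\ge1$ and $\zeta\ne1$, and put $X_0=\max|\xi_\nu|$. For any fixed $b_\nu$, there are polynomials $q_p$ of degree at most $p$ that converge locally uniformly to $\sum b_\nu e^{i\xi_\nu s}$ and satisfy, for large $p$,*
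$$\|\Delta q_p\|_{L^2(I)}\le Cp^M(rX_0/2)^p/p!.$$

*Proof.* Translate so that $I=[-r,r]$. The Borel transform $\mathcal Bq(t)=\sum_nq^{(n)}(0)t^{-n-1}$ satisfies $q(s)=\frac1{2\pi i}\oint e^{ts}\mathcal Bq(t)\,dt$. If $f=\Delta q=\Theta(d/ds)q$, then $\mathcal Bf-\Theta\,\mathcal Bq$ is entire, as one checks on monomials. The residue theorem gives
$$q(s)=\sum b_\nu e^{i\xi_\nu s}+\frac1{2\pi i}\oint_{|t|=X}e^{ts}\,\frac{\mathcal Bf(t)}{\Theta(t)}\,dt, \tag{8}$$
where $b_\nu=-\mathcal Bf(i\xi_\nu)/\delta$ whenever $\xi_\nu\ne0$.

Let $f_n(s)=P_n(s/r)$, with $P_n$ the standard Legendre polynomial. From $P_n^{(n-2l)}(0)=(-1)^l(2n-2l-1)!!/(2^l\,l!)$ we obtain
$$\mathcal Bf_n(t)=\frac{(2n-1)!!}{r^nt^{n+1}}\big(1+\epsilon_n(t)\big),\qquad|\epsilon_n(t)|\le e^{r^2|t|^2/(2n+2)}-1. \tag{9}$$

For (a), expand $f$ in the $f_n$. The absolute values of the coefficients sum to at most $C\bar p\|f\|_{L^2(I)}$. Also $(2n-1)!!\le2^nn!$, and the log-convex sequence $n!\,(2/(rX))^n$ is largest at $n=0$ or $n=p$. Inserting (9) into (8) proves (a).

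For (b), take
$$f=\sum_{l=0}^{M-1}y_l\,\frac{r^{p-l}f_{p-l}}{(2p-2l-1)!!},\qquad\text{so that}\qquad\mathcal Bf(t)=t^{-p-1}\sum_{l=0}^{M-1}y_lt^l\big(1+O(1/p)\big).$$
After multiplication by $(i\xi_\nu)^{p+1}$, the equations $\mathcal Bf(i\xi_\nu)=-\delta b_\nu$ have a matrix that tends to an invertible Vandermonde matrix. They therefore have a solution with $y_l=O(X_0^p)$.

Since $\zeta\ne1$, the operator $\Delta$ is invertible on polynomials of degree at most $p$. Put $q_p=\Delta^{-1}f$. The integral in (8) is $O((X_0/X)^p)$, which gives the convergence. The bound on $f$ follows from $(2n-1)!!\ge2^nn!/(2\sqrt n)$. ∎

### 3.6. Hexagons

We now prove Theorem 2. Scale the hexagons to have side $1$, so that $h=\sqrt6$. The claim in (a) becomes $N_H/k\to(1+\Lambda_M)/\sqrt3$. Along any subsequence with $p\to\infty$, Stirling's formula gives
$$8\,(p!\sqrt\sigma)^{1/p}\longrightarrow\Xi:=2\pi\tau/3. \tag{10}$$
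In particular, $\bar p^4\sigma\to0$ whenever $\tau<\infty$.

Let $K$ be the hexagon centered at the origin. Let $I$ be its projection on the $s$-axis, and let $\mathfrak c(s)$ be the length of its chord at height $s$. Define
$$\mathcal R(Q)=\int_I|Q|^2ds\Big/\int_I\mathfrak c\,|Q|^2ds.$$
Suppose that the $s$-components of the lattice vectors form the group $\delta\mathbb Z$, and that $|Q|$ is $\delta$-periodic. Then $\sum_i\mathfrak c(s+i\delta)=|K|/\delta$ almost everywhere, so
$$\mathcal R(Q)=\frac{\delta}{|K|}\,\frac{\int_0^\delta n(s)|Q|^2ds}{\int_0^\delta|Q|^2ds},\qquad n(s)=\#\big(I\cap(s+\delta\mathbb Z)\big). \tag{11}$$

When $\beta$ is normal to an edge, we have $I=[-1,1]$, $\delta=3/2$ and $\delta/|K|=1/\sqrt3$. The function $n$ equals $2$ on $(\frac12,1)$ and $1$ on the rest of the period. Hence, over exponential sums with $M$ consecutive frequencies spaced by $4\pi/3$,
$$\max\mathcal R(Q)=(1+\Lambda_M)/\sqrt3. \tag{12}$$

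**Lower bound.** Suppose that $\bar p^2\sigma\to0$, and that either $M=1$ or $\tau>M-1$. We show that
$$\liminf N_H/k\ge(1+\Lambda_M)/\sqrt3. \tag{13}$$
Take $\beta$ normal to an edge. For $M=1$, apply Lemma 5 with constant $\psi$.

For $M\ge2$ we have $p\to\infty$. Start with $M$ frequencies spaced by $4\pi/3$ and symmetric about zero. Shift them slightly, so that none is zero and $X_0=\max|\xi_\nu|<\Xi$. For a small shift, some circle $|t|=X$ separates the points $i\xi_\nu$ from the rest of their progression.

Let $Q$ attain (12) with these frequencies, and put $\zeta=e^{3i\xi_1/2}$. Apply Lemma 6(b) on $[\frac12,1]$, where $r=1/4$, to obtain $q_p\to Q$. On every element whose center has height $3m/2$, define
$$\psi=\zeta^m\,q_p(s-3m/2).$$
This function is even in $x$, and it has no jump across the edges normal to $\beta$. Its other jumps are copies of $\Delta q_p$ on $[\frac12,1]$, up to unimodular factors. By (10) and $X_0<\Xi$,
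$$\bar p\,\|[\psi]\|/\sqrt\sigma\le Cp^{M+1}\frac{(X_0/8)^p}{p!\sqrt\sigma}\longrightarrow0.$$
Also $|\psi|_\Gamma^2/\|\psi\|^2\to\mathcal R(Q)$. After normalizing $\psi$, Lemma 5 gives (13).

**Upper bound.** Suppose that $\tau<M$. Take any sequence of directions, characters and eigenpairs $Tg=\lambda g$ with $\|g\|=1$. We show that
$$\liminf k\,\big|\log|\lambda|\big|\ge\sqrt3/(1+\Lambda_M). \tag{14}$$
We pass to subsequences freely, and may assume that $1-|\lambda|=O(\sigma)$.

Let $u$ solve (1) with data $g$. There is one element per period, so (2) reads
$$1-|\lambda|^2=J^2+2\sigma U^2.$$
Thus $U=O(1)$ and $J=O(\sqrt\sigma)$. Testing (1) with $\sigma u+\partial_xu$ and using the inverse trace inequality gives $\|\partial_xu\|_K=O(\bar p\sqrt\sigma)$.

Let $q(s)$ be the restriction of $u$ to a diagonal joining a lowest and a highest vertex of $K$. It is a polynomial of degree at most $p$. Integration along streamlines shows that $u-q=O(\bar p\sqrt\sigma)$ in $L^2(K)$ and in the inflow and outflow norms. Hence
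$$\int_I|q|^2\to1,\qquad k\,\big|\log|\lambda|\big|\ge\tfrac k2(1-|\lambda|^2)\ge U^2=\int_I\mathfrak c\,|q|^2+o(1). \tag{15}$$

By symmetry, we may assume that the three downstream edge normals make angles $-\alpha$, $\pi/3-\alpha$ and $-\pi/3-\alpha$ with $\beta$, where $0\le\alpha\le\pi/6$. The centers of the corresponding neighbors have heights $\delta_0$, $\delta_1$ and $-\delta_2$, where
$$\delta_1=\sqrt3\sin(\tfrac\pi3-\alpha),\qquad\delta_2=\sqrt3\sin(\tfrac\pi3+\alpha),\qquad\delta_0=\delta_1-\delta_2.$$
The projections $I_0$ and $I_1$ of the first two edges have length at least $1/2$, and $\sqrt3/2\le\delta_1\le3/2$. On these edges $u^{\rm up}=\lambda g$ and $u^{\rm dn}=g+j$. So there are unimodular $\zeta_0,\zeta_1$ such that
$$\|q-\zeta_l\,q(\cdot-\delta_l)\|_{L^2(I_l)}=O(\bar p\sqrt\sigma),\qquad l=0,1. \tag{16}$$

Assume that $\alpha$, $\zeta_0$ and $\zeta_1$ converge. Choose $X\in(\Xi,2\pi M/3)$ so that the limiting symbol for $l=1$ has no zero on $|t|=X$. Its zeros are at least $4\pi/3$ apart, so at most $M$ lie inside the circle.

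By Lemma 6(a) with $r\ge1/4$, the polynomial $q$ differs from an exponential sum by at most
$$C\bar p^2\sqrt\sigma\,\max\{1,\ p!\,(8/X)^p\}.$$
This tends to zero, trivially if $p$ is bounded and by (10) if $p\to\infty$. The coefficients of the sum are bounded, by (15) and the separation of the frequencies. Along a subsequence, $q$ therefore converges locally uniformly to a nonzero sum $Q$ with at most $M$ consecutive frequencies, spaced by $2\pi/\delta_1$.

From now on all parameters take their limiting values. By (16) and analyticity, $|Q|$ is invariant under the group generated by $\delta_0$ and $\delta_1$. This is the group of $s$-components of $\mathcal L$. There are three cases.

1. If $M=1$ or the group is dense, then $|Q|$ is constant. Thus $\mathcal R(Q)=|I|/|K|\le4/(3\sqrt3)=(1+\Lambda_1)/\sqrt3$.

2. If $\alpha=0$, then (12) applies.

3. Otherwise $M\ge2$, $\alpha>0$, and the group is $\delta\mathbb Z$. Write $\delta_l=m_l\delta$ for $l=1,2$. The integers $m_1,m_2$ are coprime and satisfy $m_1<m_2\le2m_1$, so $m=m_1+m_2$ is either $3$ or at least $5$. Since $|I|=2\cos\alpha=\frac23m\delta$, almost everywhere
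$$n(s)\le\lceil2m/3\rceil\le\tfrac65\,|I|/\delta.$$
By (11), $\mathcal R(Q)\le8/(5\sqrt3)<(1+\Lambda_2)/\sqrt3$.

In every case $\mathcal R(Q)\le(1+\Lambda_M)/\sqrt3$, so (15) gives (14). Together, (13) and (14) prove part (a).

For part (b), split the sequence according to whether $p\le k^{1/3}$. If so, (13) holds for every $M$, and $\Lambda_M\to1$. If not, apply Theorem 4 with $\beta$ normal to an edge and the streamline $s=3/4$, whose mean chord is $\sqrt3/2$. Both cases give $\liminf N_H/k\ge2/\sqrt3$. For $p=o(k)$, the matching upper bound is (5). ∎

## 4. Results for finite time steps

### 4.1. Cubic elements

For $p=3$, the ratios of hexagon to square iteration counts reported in [7, Table 1] are $1.077$, $1.071$ and $1.066$. These are close to the second step, $1.059$, of our Table 1. Theorem 2 is asymptotic and does not locate the steps at such low degree. However, the extremal function for that step is $\sin(2\pi s/3)$, and a cubic of similar shape gives a direct proof that the effect is real.

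**Proposition 7.** *Let $p=3$. Then $N_H\ge9k/(4h)$ for $12\le k/h\le600$. In particular, $N_H>N_S$ for $70\le k/h\le600$. On the other hand, $N_H<N_S$ for all sufficiently large $k/h$.*

*Proof.* Use unit hexagons, with $\beta$ normal to an edge. Take the character equal to $(-1)^m$ on lattice vectors of height $3m/2$. The functions odd in $s$ form an invariant subspace, and (7) applies within it.

Rescale $x$ so that the upper half of $K$ is
$$0\le s\le1,\qquad|x|\le b(s):=\min(1,\,2-2s).$$
This replaces $\sigma$ by $\sigma'=h/(2\sqrt2\,k)$. We integrate over this half only. The subspace is spanned by $s$, $s^3$, $x^2s$ and $f=xs$, and only $f$ is odd in $x$.

If a function has outflow trace $v(s)$, its upstream trace on the inflow boundary is $v^*$. Here $v^*(s)=v(s)$ for $s<\frac12$, and $v^*(s)=v(\frac32-s)$ for $s>\frac12$.

Let $q=s-\frac{40}{69}s^3$. On $[\frac12,1]$ we have $q-q^*=-P_3(4s-3)/138$, which is orthogonal to the quadratic $bs$. Direct integration over $[0,1]$ gives
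$$2\int bq^2<0.18424,\qquad\int q^2>0.14945,\qquad0<\int bsq<0.1183,$$
$$\int(q-q^*)q=\frac1{7\cdot276^2},\qquad\int bs\,\big(bs+(bs)^*\big)=\frac{47}{240}.$$

Put $\eta=4h/(9k)\in[\frac1{1350},\frac1{27}]$ and $\mu=1+\eta$, so that $\sigma'<0.7955\,\eta$. Then
$$\mathcal H_\mu(q,q)=2\sigma'\!\int bq^2+\mu\!\int(q-q^*)q-\eta\!\int q^2<2\cdot10^{-6}-0.00288\,\eta,$$
$$\mathcal H_\mu(q,f)=-\eta\int bsq,\qquad\mathcal H_\mu(f,f)\le-\tfrac{47}{240}.$$
The form is therefore negative definite on the span of $q$ and $f$ provided that
$$2\cdot10^{-6}/\eta+0.072\,\eta<0.00288.$$
This holds at both endpoints of the range of $\eta$, and hence throughout by convexity. By (7), $N_H\ge1/\eta$.

The comparisons with $N_S$ follow from Theorem 1, since $\gamma_S<2.15$, and from Theorem 2 with $\tau=0$. ∎

### 4.2. High degree and other tilings

**Corollary 8.** *(a) Fix $k\ge11h$. For all sufficiently large $p$, $N_H$ exceeds $N_S$, $N_R$ and $N_E$.*

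*(b) Consider a tiling by lattice translates of a convex polygon, other than a square grid. For every sufficiently large $k$, and then all sufficiently large $p$, the quantity $\sup_{|\beta|=1}N(\beta)$ is larger on this tiling than on the square grid with the same element area.*

*Proof.* Theorem 4 gives $\liminf_{p\to\infty}N_H\ge2\sqrt2\,k/h$. For $k\ge11h$, this exceeds all three bounds in Theorem 1, which proves (a).

For (b), normalize the area to $1$. By Theorems 1 and 4, it suffices to find a periodic streamline with mean chord less than $1/\sqrt2$.

Let $d$ be a primitive lattice vector. Either some streamline parallel to $d$ has mean chord at most $|d|/2$, or almost all chords of the tile in that direction have length $|d|$. In the latter case the tile is a parallelogram with side $d$. A shortest lattice vector has $|d|^2\le2/\sqrt3<2$. So we are done unless the tile is a parallelogram with this vector as a side.

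If the tile is not a square, its diameter exceeds $\sqrt2$. Its width across some lattice direction then also exceeds $\sqrt2$. This width is the average number of crossings per unit length over the streamlines in that direction, so one of them has mean chord less than $1/\sqrt2$.

If the tile is a square with side $d=(1,0)$, the lattice contains a primitive vector $(t,1)$ with $0<|t|\le\frac12$. This vector is not a side, so it gives a mean chord of at most $\sqrt5/4<1/\sqrt2$. ∎

## 5. Conclusions

For constant-velocity advection on periodic meshes, the worst-case advantage of hexagons for the block Jacobi method is a low-order effect. At large time steps, the normalized iteration count on squares and triangles is independent of the degree. On hexagons it rises through the values $\sqrt2(1+\Lambda_M)$, by a total factor of $3/2$, as the polynomials resolve more frequencies across the flow. The second step already places hexagons behind squares, and the third places them behind equilateral triangles.

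Two regimes are not determined exactly. When $p$ is at least of the order of $k/h$, we prove the lower bound needed for the reversal, but no matching upper bound. When $\tau$ is a positive integer, (13) and (14) only place the normalized count between two adjacent steps.

Our results concern the worst constant flow direction. They do not conflict with the variable-velocity and Euler experiments of [7], in which the flow is not held in a fixed alignment with the mesh. Extensions to curved streamlines, to ILU preconditioning and to three dimensions remain open.
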